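# Logarithmic Regret with Polylogarithmically Many Switches

Claude

*Autonomous unpublished manuscript*

## Abstract

In lazy online convex optimization, a learner facing an oblivious adversary may change its decision only $S$ times in $T$ rounds, in expectation. For strongly convex losses, known regret bounds decay as $T/S^2$, so logarithmic regret has required about $\sqrt T$ switches. We show that $O(\kappa\log^3T)$ switches suffice for smooth losses with condition number $\kappa$, in every dimension, against comparators a constant distance from the boundary. With fewer than $\kappa/67$ switches the regret is linear in $T$. For online linear regression, $O(d\log^3T)$ switches give $O(d\log T)$ regret, with no boundary or conditioning assumption. For arbitrary comparators, and for smooth convex losses, the barrier parameter of the domain replaces the dimension, and we prove lower bounds that match up to logarithms. The algorithm, Lazy Dual Extrapolation (LaDualEx), learns a dual-anchored extra step through randomly launched copies of itself.

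## 1 Introduction

Changing a deployed model is often far more expensive than evaluating it. Lazy online convex optimization (Sherman and Koren, 2021) models this cost by a budget $S$ on the expected number of changes.

For convex losses in $\mathbb R^d$, the best regret bound we know is $\tilde O(\sqrt T+\min\{\sqrt d,\sqrt S\}\,T/S)$ (Agarwal et al., 2024; Chen et al., 2020). For strongly convex losses, Sherman and Koren obtain $\tilde O(1+\mathrm{poly}(d)\,T/S^2)$. To our knowledge, two questions have remained open. Is $T/S^2$ the true rate under strong convexity? Must the dimension appear?

We show that the answers depend on the smoothness of the losses and on the boundary of the domain. Our analysis uses an extra step of the form that Bai and Bullins (2023) designed for federated composite saddle point problems. Their step starts from the current *dual* point and is measured by a generalized Bregman divergence. Its progress cancels the error of the dual update.

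An online learner cannot take this step, because it depends on losses that have not arrived. We use the extrapolated point as a *comparator*. With probability slightly above $1/2$, the learner launches a copy of itself from the same dual point, with twice the step size and blocks of half the length. The copy competes with the extrapolated point. In expectation, its gain pays for leaving the decision unchanged on the other occasions. The copies form a nearly critical branching process, so few are launched.

| Losses | Earlier bounds | LaDualEx |
|---|---|---|
| Strongly convex, interior comparator | $1+\mathrm{poly}(d)\,T/S^2$ | $\log T$ with $S=O(\kappa\log^3T)$ |
| Strongly convex, any comparator | $1+\mathrm{poly}(d)\,T/S^2$ | $1+\nu T/S^2$ for $S\gtrsim\kappa\log^3T$ |
| Convex | $\sqrt T+\min\{\sqrt d,\sqrt S\}\,T/S$ | $\sqrt T+(\sqrt\nu+\beta)\,T/S$ |
| Convex, $d\times d$ density matrices | $T\sqrt{(\log d)/S}$, or polynomial in $d$ | $\sqrt{T\log d}+(1+\beta)\,T(\log d)/S$ |

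*Table 1: Regret for $\beta$-smooth losses, with some factors of $\log T$ omitted. The barrier parameter $\nu$ equals $1$ for a ball.*

**Our Contributions:**

- We obtain logarithmic regret with polylogarithmically many switches for smooth strongly convex losses (Theorem 1). The required budget is linear in $\kappa$, up to logarithms (Theorem 2).
- We obtain $O(d\log T)$ regret in adversarial online linear regression with $O(d\log^3T)$ switches (Theorem 3).
- We determine the minimax regret for smooth convex losses in all parameters, up to logarithms (Theorem 5). On a ball, the upper bound is dimension-free.

## 2 Related Work

Low-switching algorithms for linear losses go back to Kalai and Vempala (2005) and Geulen et al. (2010). Altschuler and Talwar (2018) determined the rates for experts. Convex losses were studied by Anava et al. (2015), Sherman and Koren (2021), and Agarwal et al. (2023, 2024). The convex methods couple samples from slowly changing distributions, which is where the dimension enters. Against an adaptive adversary, the rate is $T/\sqrt S$ even for linear losses (Chen et al., 2020). In regression with a well-specified stochastic model, $O(d\log T)$ updates are known to suffice (Abbasi-Yadkori et al., 2011).

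The closest algorithmic precedent is the distributed experts method of Kanade et al. (2012). It runs a faster learner on randomly chosen blocks and uses the negative regret earned there to offset the other blocks. We borrow that idea. Their scheme has two levels and linear losses. The dual-anchored extra step makes the compensation almost lossless, which lets us apply it recursively and to curved losses.

Our lower bounds extend the random-sign block constructions of the low-switching papers above.

## 3 Preliminaries and Definitions

**Notations.** Throughout, $T\ge2$ and $1\le S\le T$ are integers, and
$$J=\lfloor\log_2T\rfloor,\qquad L=J+2,\qquad q=\frac{L}{2(L-1)}.$$
Thus $L\ge3$, $q\le3/4$, $(2q)^{J+1}\le e$, and $\ln T\le0.7(L-1)$. A *block* $I$ is an interval of rounds, and $F_I=\sum_{t\in I}f_t$. We write $\|\cdot\|_*$ for the dual of a norm $\|\cdot\|$. The notation $\tilde O$, $\tilde\Theta$ hides logarithmic factors.

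### 3.1 Lazy Online Convex Optimization

**Definition 1 (Lazy learner).** Losses $f_1,\dots,f_T$ on a convex set $K$ are fixed in advance. In round $t$, the learner chooses $x_t\in K$ and then observes $f_t$. Let
$$N=\sum_{t=2}^T\mathbf 1\{x_t\ne x_{t-1}\},\qquad \mathrm{Reg}(u)=\mathbb E\sum_{t=1}^T\big(f_t(x_t)-f_t(u)\big),$$
and $\mathrm{Reg}=\sup_{u\in K}\mathrm{Reg}(u)$. The learner is *$S$-lazy* if $\mathbb EN\le S$ on every allowed loss sequence.

### 3.2 Generalized Bregman Divergence and the Extra Step

Let $h$ be a proper closed convex function with conjugate $\Phi$. We use a condition in the style of Bach (2010), imposed only along lines in the dual space.

**Definition 2 (Stability).** The function $h$ is *$\theta$-stable* if $\Phi$ is finite and $C^3$, and every function $\varphi(s)=\Phi(\omega+sv)$ satisfies
$$\varphi''\le\|v\|_*^2,\qquad |\varphi'''|\le\theta\|v\|_*\,\varphi''.$$

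The generalized Bregman divergence (Flammarion and Bach, 2017) anchored at a dual point $\omega$ is
$$V_\omega(z)=h(z)+\Phi(\omega)-\langle\omega,z\rangle\ge0.$$
It vanishes at $x=\nabla\Phi(\omega)$. The extra step of Bai and Bullins, which extends that of Nesterov (2007), is
$$\arg\min_z\{\langle v,z\rangle+V_\omega(z)\}=\nabla\Phi(\omega-v).$$

Define
$$W_\omega(v)=V_{\omega-v}(x)=\Phi(\omega-v)-\Phi(\omega)+\langle v,x\rangle.$$
Expanding the definitions gives, for $u\in\operatorname{dom}h$,
$$\langle v,x-u\rangle=V_\omega(u)-V_{\omega-v}(u)+W_\omega(v).\tag{1}$$
The first two terms on the right telescope over dual updates. The term $W$ is the price of staying at $x$. It can be quadratic in the block length, and our aim is to cancel it.

### 3.3 Self-Concordant Barriers

We use the following facts from Nesterov and Nemirovskii (1994). A $\nu$-self-concordant barrier $b$ of a convex body $K$ is convex and $C^3$ on $\operatorname{int}K$, and diverges at the boundary. It satisfies
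$$|\nabla^3b(x)[y,y,y]|\le2\big(y^\top\nabla^2b(x)\,y\big)^{3/2}.$$
For $x\in\operatorname{int}K$ and $u\in K$, it also satisfies
$$b\big(u+(x-u)/T\big)\le b(x)+\nu\ln T.\tag{2}$$
A body defined by $m$ convex quadratic inequalities has an $m$-barrier. Every body in $\mathbb R^d$ has an $O(d)$-barrier.

## 4 Lazy Dual Extrapolation (LaDualEx)

### 4.1 The LaDualEx Algorithm

Each round has a *load* $w_t>0$, known before $x_t$ is chosen. Write $w(I)=\sum_{t\in I}w_t$. Except in Section 5.1, all rounds of an outer block have the same load.

> **Algorithm 1.** $\mathrm{Block}(I,\omega,\gamma,c)$, for a block with $w(I)\le c$.
>
> 1. If $I$ is empty, return $\omega$. Otherwise set $x=\nabla\Phi(\omega)$.
> 2. Toss a fresh coin that shows heads with probability $q$.
> 3. **Tails:** play $x$ throughout $I$.
> 4. **Heads:** let $I_1$ be the longest prefix of $I$ with $w(I_1)\le c/2$. Run $\omega'\leftarrow\mathrm{Block}(I_1,\omega,2\gamma,c/2)$. If rounds remain:
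>    - In the next round $t$, play $x'=\nabla\Phi(\omega')$ and set $\omega''=\omega'-2\gamma\nabla f_t(x')$.
>    - On the rest $I_2$ of the block, run $\mathrm{Block}(I_2,\omega'',2\gamma,c/2)$.
> 5. Return $\omega-\gamma\nabla F_I(x)$.

Maximality of $I_1$ gives $w(I_2)\le c/2$. The procedure is online, since the position of round $t$ in the recursion depends only on the coins and the loads up to $t$.

The returned dual point does not depend on the coins. Hence, once the losses are fixed, the arguments of every possible subcall are deterministic. The expected number of gradient evaluations per round is at most $\sum_iq^i\le4$.

With each call we associate the *extrapolated point*
$$z=\nabla\Phi\big(\omega-2\gamma\nabla F_I(x)\big),$$
which is used only in the analysis.

LaDualEx divides the horizon into outer blocks and runs $\mathrm{Block}(I,\omega,\eta,1)$ on each. The outer blocks and step sizes are specified in the proofs.

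### 4.2 Regret Analysis of LaDualEx

**Assumptions.** *The losses are differentiable, and for all $t$ and $x,z\in K$:*

- *a. (Convexity) $f_t(z)\ge f_t(x)+\langle\nabla f_t(x),z-x\rangle+\frac\mu2\|z-x\|^2$, where $\mu\ge0$.*
- *b. (Smoothness) $f_t(z)\le f_t(x)+\langle\nabla f_t(x),z-x\rangle+\frac\beta2\|z-x\|^2$.*
- *c. (Bounded gradient) $\|\nabla f_t(x)\|_*\le G$.*

In the next two theorems, $K\subset\mathbb R^d$ is a convex body, the norm is Euclidean, and $\mu>0$. Let $K_\rho$ be the set of points whose $\rho$-ball lies in $K$, and put
$$\kappa=\beta/\mu,\qquad \kappa_\rho=(\beta+G/\rho)/\mu.$$

**Theorem 1 (Main).** *Under Assumptions a–c:*

*(a) For every $\rho>0$ with $K_\rho\neq\emptyset$, LaDualEx can be tuned so that*
$$\mathbb EN\le18\kappa_\rho L^3,\qquad \mathrm{Reg}(u)\le\frac{eG^2}{2\mu}(1+\ln T)\quad\text{for all }u\in K_\rho.$$

*(b) If $K$ has a $\nu$-barrier and $S\ge36\kappa L^3$, LaDualEx can be tuned to be $S$-lazy with*
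$$\mathrm{Reg}=O\Big(\frac{G^2}{\mu}\Big(L+\frac{\nu L^5T}{S^2}\Big)\Big).$$

The regret in (a) is $e$ times the classical bound for gradient descent that moves in every round (Hazan et al., 2007). For example, take $f_t(x)=\frac12\|x-y_t\|^2$ with arbitrary $\|y_t\|\le1$, and let $K$ be the ball of radius $2$. Then $O(\log^3T)$ switches give $O(\log T)$ regret against every comparator.

The next theorem shows that (a) needs both smoothness and some condition at the boundary.

**Theorem 2.** *There is a universal constant $c_0>0$ such that the following hold.*

*(a) Let $K$ be the ball of radius $G/(2\mu)$ and let $\rho=G/(4\mu)$, so that $\kappa_\rho=\kappa+4$. Suppose $S\le\kappa/67$ and $T\ge33S^2$. For every $S$-lazy learner, there are losses satisfying a–c and $u\in K_\rho$ with*
$$\mathrm{Reg}(u)\ge c_0\frac{G^2}{\mu}\cdot\frac{\min\{d,S\}\,T}{S^2}.$$

*(b) Let $1\le\nu\le\min\{d,S\}$ and $\beta\ge\mu$. There is a body with a $\nu$-barrier on which every $S$-lazy learner has worst-case regret at least $c_0(G^2/\mu)(1+\nu T/S^2)$.*

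**Outline of Proof Technique.** Two lemmas drive all the upper bounds. They hold for any norm and any $\theta$-stable $h$, and they allow constants $G_t,\beta_t$ that depend on the round.

Call $\mathrm{Block}(I,\omega,\eta,1)$ *admissible* if
$$w(I)\le1,\qquad w_t\ge\max\{1/T,\ \eta L(\theta G_t+2\beta_t)\}\quad(t\in I),\tag{3}$$
and the points $x,x',z$ of all possible subcalls lie in $K$. The last condition is automatic when $\nabla\Phi$ maps into $K$.

**Lemma 1 (Gain of the Extra Step).** *In every subcall $(I,\omega,\gamma,c)$ of an admissible call, including the call itself, $g=\nabla F_I(x)$ satisfies*
$$F_I(z)+\frac{V_\omega(z)}{2\gamma}\le F_I(x)-\frac1q\cdot\frac{W_\omega(\gamma g)}{\gamma}.$$

The left side is what the recursion achieves on heads, up to the errors of single rounds. It improves on staying at $x$ by $1/q$ times the price in (1). Running the recursion with probability $q$ therefore cancels that price.

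**Lemma 2 (Per-block Progress).** *An admissible call, with $x=\nabla\Phi(\omega)$ and $g=\nabla F_I(x)$, satisfies*
$$\mathbb E\sum_{t\in I}f_t(x_t)\le F_I(x)-\frac{W_\omega(\eta g)}{\eta}+\frac e2\,\eta\sum_{t\in I}G_t^2.$$
*In expectation, its decisions form at most $3L-1$ constant segments.*

The remaining error is linear in the block length, as it is for a learner that moves in every round. Complete proofs are in Appendices B and D.

**Remark on Communication.** Feedback is needed only at the ends of segments, in the form of sums of gradients. If each $f_t$ is an average over clients, our switch bounds also bound the expected number of communication rounds.

## 5 LaDualEx in Other Settings

### 5.1 Online Linear Regression

The adversary fixes pairs $(a_t,y_t)$ with $a_t\in\mathbb R^d$, $\|a_t\|_2\le1$ and $|y_t|\le Y$. The learner sees $a_t$ and chooses $x_t\in\mathbb R^d$. Its prediction $\hat y_t$ is $\langle a_t,x_t\rangle$ clipped to $[-Y,Y]$. It then sees $y_t$. As before, $N$ counts changes of $x_t$.

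**Theorem 3.** *Let $\lambda>0$ and $\Gamma=\ln\det\big(\mathrm{Id}+\lambda^{-1}\sum_ta_ta_t^\top\big)\le d\ln(1+T/(d\lambda))$. LaDualEx achieves $\mathbb EN\le6L+15L^2\Gamma$ and, for every $u\in\mathbb R^d$,*
$$\mathbb E\sum_t\tfrac12(\hat y_t-y_t)^2-\sum_t\tfrac12(\langle a_t,u\rangle-y_t)^2\le\frac\lambda2\|u\|_2^2+7Y^2\Gamma.$$

Up to a constant, this is the guarantee of Vovk (2001) and Azoury and Warmuth (2001), whose forecaster updates in every round.

### 5.2 Convex Losses

**Theorem 4.** *Assume a–c with $\mu=0$. Let $h$ be $\theta$-stable, with $\nabla\Phi$ mapping into $K$. Fix $\omega_1$, $B>0$ and $S\ge3L$. LaDualEx can be tuned to be $S$-lazy and to satisfy, for all $u\in K$ with $V_{\omega_1}(u)\le B$,*
$$\mathrm{Reg}(u)\le3G\sqrt{BT}+7L^2(\theta G+2\beta)\frac{BT}{S}.$$
*In particular:*

*(a) If $K$ lies in a Euclidean ball of radius $D$ and has a $\nu$-barrier, then*
$$\mathrm{Reg}\le8GD\sqrt T+42L^2\big(GD\sqrt{\nu\ln T}+\beta D^2\big)\frac TS.$$

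*(b) If $K$ is the set of $d\times d$ density matrices with the trace norm, then*
$$\mathrm{Reg}\le3G\sqrt{T\ln d}+14L^2(G+\beta)\frac{T\ln d}{S}.$$

Let $\mathcal R$ be the minimax regret of $S$-lazy learners under a–c with $\mu=0$, maximized over the bodies in $\mathbb R^d$ allowed in (a).

**Theorem 5.** *For all $\nu\ge1$,*
$$\mathcal R=\tilde\Theta\Big(GD\sqrt T+\frac{GDT}{S}\min\Big\{\sqrt d,\ \sqrt S,\ \sqrt\nu+\frac{\beta D}{G}\Big\}\Big).$$
*With $\nu=1$, the same formula gives the minimax regret on the ball of radius $D$.*

The upper bounds with $\sqrt d$ and $\sqrt S$ are earlier results. The third upper bound and the lower bound are proved here.

## 6 Conclusion and Future Work

A learned extra step reduces the switches needed for logarithmic regret from about $\sqrt T$ to polylogarithmic. This holds in online regression, and for smooth strongly convex losses away from the boundary.

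Our guarantees are in expectation against an oblivious adversary. We do not claim high-probability bounds or optimal powers of $\log T$. The domain in Theorem 2(b) depends on $S$, so it remains open whether the margin in Theorem 1(a) can be removed on a fixed smooth body.

# Appendices

## A Additional Technical Lemmas

**Lemma 3.** *If $h$ is $\theta$-stable, then:*

1. $V_\omega(u)\ge\frac12\|u-\nabla\Phi(\omega)\|^2$.
2. $W_\omega(v)\le\frac12\|v\|_*^2$.
3. $W_\omega(2v)\ge4(1-\theta\|v\|_*)\,W_\omega(v)$.

*Proof.* With $\varphi(s)=\Phi(\omega-sv)$, Taylor's formula gives
$$W_\omega(v)=\int_0^1(1-s)\varphi''(s)\,ds,\qquad W_\omega(2v)=4\int_0^1(1-s)\varphi''(2s)\,ds.$$
The first identity proves item 2.

The function $e^{\theta\|v\|_*s}\varphi''(s)$ is nondecreasing. Hence $\varphi''(2s)\ge e^{-\theta\|v\|_*}\varphi''(s)$ on $[0,1]$, which proves item 3.

By Fenchel's inequality and item 2, for every $v$,
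$$h(u)\ge\langle\omega+v,u\rangle-\Phi(\omega+v)\ge\langle\omega,u\rangle-\Phi(\omega)+\langle v,u-\nabla\Phi(\omega)\rangle-\tfrac12\|v\|_*^2.$$
Maximizing over $v$ proves item 1. ∎

**Lemma 4.** *The following functions are stable.*

1. *$h=\frac12\|\cdot\|^2$ for a Hilbert norm, with any $\theta\ge0$.*
2. *$h=\frac12\|\cdot\|_2^2+\alpha b$ for a self-concordant barrier $b$ and $\alpha>0$, with $\theta=2/\sqrt\alpha$.*
3. *$h(X)=\operatorname{tr}(X\ln X)$ on density matrices with the trace norm, with $\theta=2$.*

*Proof.* In item 1, $\varphi''=\|v\|_*^2$ is constant.

In item 2, $\nabla h$ is a $C^2$ diffeomorphism from $\operatorname{int}K$ onto $\mathbb R^d$, with inverse $\nabla\Phi$. At the point $\nabla\Phi(\omega+sv)$, put $H=\mathrm{Id}+\alpha\nabla^2b$ and $y=H^{-1}v$. Then $\varphi''=v^\top H^{-1}v=y^\top Hy\le\|v\|_2^2$, and
$$|\varphi'''|=\alpha|\nabla^3b[y,y,y]|\le2\alpha(\varphi''/\alpha)^{3/2}\le2\alpha^{-1/2}\|v\|_2\,\varphi''.$$

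In item 3, $\Phi=\ln\operatorname{tr}\exp$. By Stahl's theorem (2013), for Hermitian $\omega,v$ there is a positive measure $m$ on $[\lambda_{\min}(v),\lambda_{\max}(v)]$ with $\operatorname{tr}e^{\omega+sv}=\int e^{s\xi}\,dm(\xi)$ for all real $s$. So $\varphi''$ and $\varphi'''$ are the variance and third central moment of a random variable bounded in absolute value by $\|v\|_{\mathrm{op}}$. Both inequalities follow. ∎

We record two consequences. Let $x=\nabla\Phi(\omega)\in K$ and $g=\nabla F_I(x)$. By Assumption a and (1), for $u\in K\cap\operatorname{dom}h$,
$$F_I(x)-\frac{W_\omega(\gamma g)}{\gamma}\le F_I(u)+\frac{V_\omega(u)-V_{\omega-\gamma g}(u)}{\gamma}-\frac{\mu|I|}{2}\|x-u\|^2.\tag{4}$$
By Lemma 3(2), a single round played at $x$ satisfies
$$f_t(x)\le f_t(x)-\frac{W_\omega(\gamma\nabla f_t(x))}{\gamma}+\frac\gamma2G_t^2.\tag{5}$$

## B Complete Analysis of LaDualEx for Strongly Convex Losses

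### B.1 Main Theorem and Proof

*Proof of Theorem 1.* We treat both parts together, with these parameters.

- In (a), set $\bar\kappa=\kappa_\rho$, $\zeta=0$ and $\tau(t)=t/(4\bar\kappa L)$. Choose any $\bar x_1\in K_\rho$. Terms involving $b$ or $\sigma$ are omitted below.
- In (b), set $\bar\kappa=\kappa$, $\sigma=30L\sqrt T/S$, $\zeta=(4GL\sigma)^2/\mu$ and $\tau(t)=\min\{t/(4\bar\kappa L),\sigma\sqrt t\}$. Let $\bar x_1$ minimize $b$.

Put $t_0=0$. The $r$th outer block $I_r=(t_{r-1},t_r]$ has length $n_r=\max\{1,\lfloor\tau(t_{r-1})\rfloor\}$, except that the last block is shortened to end at $T$. Define
$$\eta_r=\frac1{\mu t_r},\qquad h_r=\tfrac12\|\cdot\|_2^2+\zeta\eta_rb,\qquad \omega_r=\nabla h_r(\bar x_r),\qquad g_r=\nabla F_{I_r}(\bar x_r).$$

If $n_r=1$, play $\bar x_r$. Otherwise run $\mathrm{Block}(I_r,\omega_r,\eta_r,1)$ with the function $h_r$ and loads $1/n_r$. Then set $\bar x_{r+1}=\nabla h_r^*(\omega_r-\eta_rg_r)$. In (a), also project this point onto $K_\rho$.

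**Admissibility.** A call is made only when $n_r\le\tau(t_{r-1})$. Condition (3) reduces to $\eta_rn_rL(\theta G+2\beta)\le1$.

In (b), Lemma 4 gives $\theta=2/\sqrt{\zeta\eta_r}$, and $\nabla h_r^*$ maps into $K$. Moreover,
$$\eta_rn_rL(\theta G+2\beta)=\frac{2GLn_r}{\sqrt{\zeta\mu t_r}}+\frac{2\kappa Ln_r}{t_r}\le\frac12+\frac12.$$

In (a), take $\theta=2/\rho$. The same quantity equals $2\kappa_\rho Ln_r/t_r\le1$. It remains to check that all points lie in $K$.

A subcall on a block $I$ at depth $i$ has $\gamma=2^i\eta_r$ and $|I|\le2^{-i}n_r$, so $2\gamma|I|G\le\rho/L$. Here $\nabla\Phi$ is the identity. Hence the points $x',z$ and the anchors of the children lie within $\rho/L$ of $x$, provided the gradients were evaluated in $K$. Nonempty calls have depth at most $J$. By induction on depth, all these points lie within $(J+1)\rho/L<\rho$ of $\bar x_r\in K_\rho$, and thus in $K$.

**Regret.** Let $u\in K_\rho$ in (a), and $u\in\operatorname{int}K$ in (b). With $D_b$ the ordinary Bregman divergence of $b$, put
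$$P_r=\frac{\mu t_{r-1}}2\|u-\bar x_r\|_2^2+\zeta D_b(u,\bar x_r).$$
Then
$$\frac{V_{\omega_r}(u)}{\eta_r}-\frac{\mu n_r}{2}\|u-\bar x_r\|_2^2=P_r,\qquad \frac{V_{\omega_r-\eta_rg_r}(u)}{\eta_r}\ge P_{r+1}.$$
The second relation is an equality in (b). In (a), it holds because projection does not increase the distance to $u$.

Apply Lemma 2, or (5) when $n_r=1$, and then (4). Summing over the blocks gives
$$\mathrm{Reg}(u)\le P_1+\frac{eG^2}{2\mu}\sum_r\frac{n_r}{t_r}\le P_1+\frac{eG^2}{2\mu}(1+\ln T).$$

In (a), $P_1=0$. In (b), replace an arbitrary $u\in K$ by $u+(\bar x_1-u)/T$. Assumptions a and c imply $\operatorname{diam}K\le2G/\mu$, so the replacement costs at most $2G^2/\mu$. By (2),
$$P_1\le\zeta\nu\ln T=O\big(G^2\nu L^5T/(\mu S^2)\big).$$

**Switches.** Every block other than the first and last has $\tau(t_{r-1})/2\le n_r\le t_{r-1}$. There are two kinds.

- If $\tau(t_{r-1})=t_{r-1}/(4\bar\kappa L)$, then $\ln t_r-\ln t_{r-1}\ge1/(8\bar\kappa L+1)$.
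- Otherwise, $\sqrt{t_r}-\sqrt{t_{r-1}}\ge n_r/\big((1+\sqrt2)\sqrt{t_{r-1}}\big)\ge\sigma/5$.

The number of blocks is therefore at most
$$2+(8\bar\kappa L+1)\ln T+5\sqrt T/\sigma\le6\bar\kappa L^2+5\sqrt T/\sigma.$$
Each block contributes at most $3L$ segments in expectation. This gives $\mathbb EN\le18\kappa_\rho L^3$ in (a), and $\mathbb EN\le18\kappa L^3+S/2\le S$ in (b). ∎

### B.2 Helping Lemmas

*Proof of Lemma 1.* At depth $i$ we have $\gamma=2^i\eta$ and $w(I)\le2^{-i}$. Put $G_I=\sum_{t\in I}G_t$ and $\beta_I=\sum_{t\in I}\beta_t$. Then (3) gives
$$\gamma(\theta G_I+2\beta_I)\le1/L.\tag{6}$$

Since $V_{\omega-2\gamma g}(z)=0$, identity (1) gives
$$2\gamma\langle g,x-z\rangle=V_\omega(z)+W_\omega(2\gamma g).$$
Lemma 3(1) gives $\frac12\|x-z\|^2\le V_{\omega-2\gamma g}(x)=W_\omega(2\gamma g)$. By smoothness and then Lemma 3(3),
$$\begin{aligned}
F_I(z)+\frac{V_\omega(z)}{2\gamma}
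&\le F_I(x)-(1-2\gamma\beta_I)\frac{W_\omega(2\gamma g)}{2\gamma}\\
&\le F_I(x)-2(1-2\gamma\beta_I)(1-\theta\gamma G_I)\frac{W_\omega(\gamma g)}{\gamma}.
\end{aligned}$$
By (6), the coefficient of $W_\omega(\gamma g)/\gamma$ has magnitude at least $2(1-1/L)=1/q$. ∎

*Proof of Lemma 2.* We show by downward induction on $i$ that a subcall at depth $i\le J+1$ satisfies
$$\mathbb E\sum_{t\in I}f_t(x_t)\le F_I(x)-\frac{W_\omega(\gamma g)}{\gamma}+(2q)^{J+1-i}\,\frac\gamma2\sum_{t\in I}G_t^2.\tag{7}$$
This is trivial for empty blocks. At depth $J+1$ every block is empty, since $2^{-J-1}<1/T$.

Let $i\le J$ and condition on heads. The block is cut into at most three pieces. Each has step size $2\gamma$, and each ends with the dual update that gives the anchor of the next.

Apply (7) to the recursive pieces and (5) to the single round. Then apply (4) to every piece with the same comparator $u=z$. The divergences telescope, and the final one is nonnegative. Therefore
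$$\mathbb E\Big[\sum_{t\in I}f_t(x_t)\,\Big|\,\text{heads}\Big]\le F_I(z)+\frac{V_\omega(z)}{2\gamma}+(2q)^{J-i}\gamma\sum_{t\in I}G_t^2.$$

On tails, the loss is $F_I(x)$. The adversary is oblivious, so $F_I$ is the same function in both cases. Apply Lemma 1 and average the two cases with weights $q$ and $1-q$. This proves (7). The case $i=0$, together with $(2q)^{J+1}\le e$, gives the loss bound.

Each head replaces one segment by at most three. The expected number of heads at depth $i$ is at most $q(2q)^i$. Since $2q-1=1/(L-1)$, the expected number of segments is at most
$$1+2q\sum_{i=0}^J(2q)^i\le1+(e-1)L\le3L-1.\qquad∎$$

**Remark 1.** When $\theta=0$, the gradient bound is used only through (5). By (6), it is used there only for step sizes $\gamma$ with $\gamma\beta_t\le1$. Suppose the learner is charged a loss $\hat f_t\le f_t$, and (5) holds for these step sizes with $\hat f_t(x)$ on its left side. The same proof then gives Lemma 2 for the charged loss, with no gradient bound.

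## C LaDualEx in Other Settings

### C.1 Proof of Theorem 3

Let $f_t(x)=\frac12(\langle a_t,x\rangle-y_t)^2$, and let $\hat f_t$ be the loss of the clipped prediction. Define
$$A_t=\lambda\,\mathrm{Id}+\sum_{s\le t}a_sa_s^\top,\qquad m_t=\min_x\Big\{\frac\lambda2\|x\|_2^2+\sum_{s\le t}f_s(x)\Big\},$$
and let $\bar x_t$ be the minimizer. The objective equals $m_t+\frac12\|x-\bar x_t\|_{A_t}^2$.

The learner works in stages. For a stage starting after round $s$, put
$$A=A_s,\qquad h=\tfrac12\|\cdot\|_A^2,\qquad \beta_t=a_t^\top A^{-1}a_t,\qquad w_t=\max\{1/T,\,2L\beta_t\}.$$
Let $I=(s,s']$ be the longest block with $w(I)\le1$, which may be empty. Run $\mathrm{Block}(I,A\bar x_s,1,1)$. If $s'<T$, close the stage by playing $\bar x_{s'}$ in round $s'+1$. The stages depend only on the features.

**The block.** The loss $f_t$ is $\beta_t$-smooth in $\|\cdot\|_A$, and (3) holds with $\theta=0$. Let $r$ and $\hat r$ be the unclipped and clipped residuals at any point, so that $\hat r^2\le\min\{r^2,4Y^2\}$. For $\gamma\beta_t\le1$,
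$$\tfrac12\hat r^2\le\tfrac12(1-\gamma\beta_t)r^2+2\gamma\beta_tY^2.$$
This is (5) for the charged loss, with $G_t^2=4Y^2\beta_t$. Write $g=\nabla F_I(\bar x_s)$. By Remark 1,
$$\mathbb E\sum_{t\in I}\hat f_t(x_t)\le F_I(\bar x_s)-\tfrac12\|g\|_{A^{-1}}^2+2eY^2\beta_I.$$

By convexity, the first two terms sum to at most
$$\min_x\big\{F_I(x)+\tfrac12\|x-\bar x_s\|_A^2\big\}=m_{s'}-m_s.$$
Also $\beta_I\le1/(2L)\le1/6$, so
$$\ln\frac{\det A_{s'}}{\det A_s}\ge\ln(1+\beta_I)\ge\tfrac67\beta_I.$$
The expected loss on $I$ is thus at most $m_{s'}-m_s+7Y^2\ln(\det A_{s'}/\det A_s)$.

**The closing round.** Put $t=s'+1$ and $\ell=a_t^\top A_{t-1}^{-1}a_t$. Then $m_t-m_{t-1}=r^2/(2(1+\ell))$, and
$$\tfrac12\hat r^2-(m_t-m_{t-1})\le\frac{2Y^2\ell}{1+\ell}\le2Y^2\ln\frac{\det A_t}{\det A_{t-1}}.$$
Summing over all stages bounds the expected loss by $m_T+7Y^2\Gamma$. This proves the regret bound.

**Switches.** A stage that has a closing round has total load above $1$, counting that round. So either it has more than $T/2$ rounds, or its values $\beta_t$ sum to more than $1/(4L)$. The first case occurs at most once. In the second, $\ln\det A_t$ grows by at least $1/(4L+1)$.

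There are therefore at most $2+5L\Gamma$ stages. Each has at most $3L$ segments in expectation. ∎

### C.2 Proof of Theorem 4

Let $R=\lfloor S/(3L)\rfloor\ge S/(6L)$ and $n=\lceil T/R\rceil\le7LT/S$. Divide the horizon into at most $R$ blocks of length at most $n$, with loads $1/n$. Set
$$\eta=\min\Big\{\frac1{Ln(\theta G+2\beta)},\ \frac{\sqrt B}{G\sqrt T}\Big\},\qquad \omega_{r+1}=\mathrm{Block}(I_r,\omega_r,\eta,1).$$
All calls are admissible, and $\mathbb EN\le3LR\le S$. Lemma 2 and (4) give
$$\mathrm{Reg}(u)\le\frac B\eta+\frac e2\eta G^2T,$$
which implies the general bound.

For (a), use Lemma 4(2) with $\alpha=D^2/(\nu\ln T)$, so that $\theta=2\sqrt{\nu\ln T}/D$. Let $\bar x$ minimize $b$ and put $\omega_1=\nabla h(\bar x)$. Replacing $u$ by $u+(\bar x-u)/T$ costs at most $2GD$. By (2), the new comparator has divergence at most $2D^2+\alpha\nu\ln T=3D^2$.

For (b), use Lemma 4(3) with $\omega_1=0$ and $B=\ln d$. ∎

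## D Lower Bounds

Fix $g,\delta>0$. Let $p$ be the convex function with $p(0)=0$ whose derivative equals $-g$ on $(-\infty,\delta]$, rises linearly to $0$ on $[\delta,2\delta]$, and is $0$ afterwards. It is $g$-Lipschitz and $(g/\delta)$-smooth, and
$$p(y)\ge\max\{-gy,\ -\tfrac32g\delta\}.$$

For an integer $k\le d$, define
$$Q=[-\delta,\delta]^k\times\{0\}^{d-k},\qquad K^{(k)}=\{x:\|x\|_2\le\sqrt k\,\delta,\ \ |x_i|\le\delta\text{ for }i\le k\}.$$
The body $K^{(k)}$ contains $Q$, and the functions $p(\pm x_i)$ for $i\le k$ are linear on it. It has a $(k+1)$-barrier, and it is a ball when $k=1$. Hence it has a $\nu$-barrier whenever
$$k\le k_\nu:=\max\{1,\lfloor\nu\rfloor-1\}.$$
Note that $k_\nu\ge\nu/3$.

**Lemma 5.** *Let $K\supseteq Q$, $k\le S$, $33S^2\le kT$ and $\mu\ge0$. Consider losses of the forms $p(\pm x_i)+\frac\mu2\|x\|_2^2$ with $i\le k$, and $\frac\mu2\|x\|_2^2$. For every $S$-lazy learner, there are a sequence of such losses and $u\in Q$ with*
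$$\mathrm{Reg}(u)\ge\frac{g\delta kT}{66S}-\frac{\mu k\delta^2T}{2}.$$

*Proof.* Put
$$m=\lceil32S^2/k^2\rceil\le33S^2/k^2,\qquad n=\lfloor T/(km)\rfloor\ge kT/(66S^2).$$
Assign $m$ blocks of length $n$ to each coordinate $i\le k$. Each block draws an independent uniform sign $s$ and repeats the loss $p(sx_i)+\frac\mu2\|x\|_2^2$. Any remaining rounds use only the quadratic term.

Let $\bar p=\min\{p,\frac32g\delta\}$. The lower bounds on $p$ give $\bar p(y)+\bar p(-y)\ge0$ for every $y$. If the learner starts a block at $x$, its loss on that block is at least
$$n\,\bar p(sx_i)-3g\delta n\cdot\mathbf 1\{\text{it switches inside the block}\}.$$
Without a switch, this follows from $p\ge\bar p$. With a switch, it follows from $p\ge-\frac32g\delta$ and $\bar p\le\frac32g\delta$. Since $x$ is independent of $s$, the learner's expected total loss is at least $-3g\delta nS$.

Let $Z_i$ be the sum of the signs for coordinate $i$, and set $u_i=\delta\operatorname{sign}(Z_i)$. Khintchine's inequality gives $\mathbb E|Z_i|\ge\sqrt{m/2}\ge4S/k$. The comparator's expected loss is therefore at most $-4g\delta nS+\mu k\delta^2T/2$.

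The expected difference is at least $g\delta nS-\mu k\delta^2T/2$. Some choice of signs attains this value or more. ∎

*Proof of Theorem 2.* Take $g=G/2$ and $\delta=g/(66\mu S)$. Lemma 5 then gives regret at least
$$\frac{\mu k\delta^2T}{2}=\frac{kG^2T}{2\cdot132^2\,\mu S^2}.$$
For $k\le S$ we have $\sqrt k\,\delta\le G/(132\mu)$. On the ball of radius $G/(2\mu)$, the losses are $\mu$-strongly convex and their gradients have norm at most $G$.

For (a), take $k=\min\{d,S\}$. Then $Q\subset K_\rho$, and the smoothness constant is $\mu+g/\delta=\mu(1+66S)\le\beta$.

For (b), take $k=k_\nu$. If $33S^2\le kT$, use the body $K^{(k)}$, on which the losses are $\mu$-smooth.

Otherwise $\nu T/S^2<99$, and it suffices to prove a bound of order $G^2/\mu$. On the ball of radius $g/\mu$, use the losses $\frac\mu2\|x\|_2^2-gs_tx_1$ with independent uniform signs. The learner's expected loss is nonnegative. The best fixed point has expected loss $-g^2/(2\mu)$. ∎

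*Proof of Theorem 5.* For the upper bound, take the best of three results.

- Theorem 4(a). If $S<3L$, its bound already holds for any constant decision.
- Projected gradient descent on $S$ equal batches, which has regret $O(GDT/\sqrt S)$ (Chen et al., 2020).
- The $S$-lazy algorithm of Agarwal et al. (2024). For convex $G$-Lipschitz losses on a body of diameter $O(D)$ in $\mathbb R^d$, it has regret $\tilde O\big(GD(\sqrt T+\sqrt d\,T/S)\big)$.

For the lower bound, the losses $\pm Gx_1$ with independent signs give $\Omega(GD\sqrt T)$ on the ball. Next put
$$k=\min\big\{d,\ S,\ \max\{k_\nu,\lfloor(\beta D/G)^2\rfloor\}\big\}.$$
Then $\sqrt k$ is at least a constant times the minimum in the theorem. If $33S^2>kT$, then $\sqrt k\,T/S=O(\sqrt T)$ and we are done.

Otherwise, apply Lemma 5 with $\mu=0$, $g=G$ and $\delta=D/\sqrt k$. This gives regret at least $GD\sqrt k\,T/(66S)$. If $k\le k_\nu$, use the body $K^{(k)}$, on which the losses are linear. If $k>k_\nu$, use the ball of radius $D$, on which their smoothness is at most $G\sqrt k/D\le\beta$. When $\nu=1$, both choices are the ball of radius $D$. ∎
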